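\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Tw}{T_{\mathrm{warm}}}
\newcommand{\kg}{k_{\mathrm{glob}}}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bH}{\mathbf H}
\newcommand{\bZ}{\mathbf Z}

\begin{document}

\title{A One-Step Convergence Proof for FedAPA via a Staleness-Penalized Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prototype-based federated learning (FL) lets clients with different data and models cooperate by exchanging class-mean embeddings, but every exchange changes the objective that each client minimizes. Its convergence is usually proved round by round, with separate estimates for local descent, prototype displacement, and the jump in the loss. This paper gives a simpler proof of the main theorem of Guo, Mao, and Ho on the FedAPA algorithm, with the same step sizes and constants. We add to the local loss a multiple of the distance between the prototypes in use and those that the current encoders would produce. Communication never increases this potential, so the theorem follows by summing one inequality for a single gradient step. No estimate over a round is needed, and the proof applies unchanged when communication times are irregular or random.
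\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensing} devices installed at different sites observe different data and often run different models. Prototype-based federated learning (FL) accommodates both differences by sharing only prototypes, that is, the mean embeddings of the classes~\cite{fedproto}. FedAPA, proposed by Guo, Mao, and Ho~\cite{fedapa} for Wi-Fi crowd counting, aggregates prototypes with similarity-based weights and uses them to regularize local stochastic gradient descent (SGD). Its main guarantee~\cite[Theorem~2]{fedapa} bounds each client's average squared gradient norm after a warm-up phase by the two usual SGD terms plus a prototype-coupling term.

The obstacle in proving such a bound is that the algorithm has two time scales. Models change at every step, while prototypes change once per round, and the loss can jump upward when they do. The proof in~\cite{fedapa} lifts every estimate to the slower scale. It sums the descent over a round, sums the encoder displacement over that round, converts the displacement into a loss jump, combines these into a one-round theorem, and then sums over rounds.

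This paper stays on the faster scale. We charge each SGD step in advance for the jump that it may later cause, so that communication costs nothing when it occurs. The contributions are as follows:
\begin{itemize}
\item We prove~\cite[Theorem~2]{fedapa} from a one-step inequality and a single telescoping sum. The complete proof, in Appendix~\ref{app:main}, needs no auxiliary lemma beyond textbook inequalities.
\item We recover the one-round bound~\cite[Theorem~1]{fedapa} as a by-product, and we obtain the main bound for arbitrary communication times.
\item We show by example that, under the stated assumptions, the coupling term is optimal up to a factor of two, and that an initialization convention used implicitly in~\cite{fedapa} cannot be omitted.
\end{itemize}

\begin{table}[t]
\centering
\footnotesize
\caption{Main symbols.}
\begin{tabular}{@{}l >{\raggedright\arraybackslash}p{0.66\linewidth}@{}}
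\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$N,\ \mathcal C_j$ & Number of clients; classes held by client $j$.\\
$S,\ T,\ K$ & Steps in a round; rounds analyzed; $K=TS$.\\
$\eta,\ \lambda$ & Step size; regularization weight after warm-up.\\
$\bP_t,\ \bQ_t$ & Uploaded and aggregated prototypes of round $t$.\\
$\bZ_n,\ \bH_n$ & Live and held prototypes at step $n$.\\
$\Gamma(\tau)$ & Sensitivity of the regularizer to the prototypes.\\
$\kg$ & Sensitivity of the prototypes to the models.\\
$V_n$ & Staleness-penalized potential.\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier proofs and the origin of our tools. Section~\ref{sec:prelim} describes the algorithm, and Section~\ref{sec:potential} constructs the potential. The assumptions and results appear in Section~\ref{sec:conv}, followed by discussion and conclusions in Sections~\ref{sec:disc} and~\ref{sec:concl}. The appendices contain the proofs and examples.

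\section{Related Works}
\label{sec:related}

\subsection{Convergence of Prototype-Based FL}
The round-based argument goes back to FedProto~\cite{fedproto}, which combines the nonconvex SGD estimate of Ghadimi and Lan~\cite{ghadimi} with a Lipschitz encoder to obtain a one-round deviation bound and then a rate. FedAPA~\cite{fedapa} adapts it to personalized aggregation and a warm-up schedule. The recent uFedProto~\cite{ufedproto} also rests on a one-round deviation bound. We know of no other proof of the FedAPA theorem. We keep the basic estimates of this line of work and remove its round-level statements.

\subsection{SGD with Decision-Dependent Objectives}
The closest argument outside FL is that of Li and Wai~\cite{liwai} for nonconvex performative prediction. When the objective is refreshed after every step, they use the current objective as a time-varying Lyapunov function and bound its change by a multiple of the step length. For $S=1$ our penalty vanishes, and our argument is essentially theirs. They treat less frequent refreshes in a separate theorem, which measures stationarity at the refresh times. The penalty used here lets the one-step argument cover every $S$.

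\subsection{Potentials with a Staleness Term}
Paying in advance for an occasional operation is the potential method of amortized analysis~\cite{tarjan}. Lyapunov functions that include a delay term are standard in asynchronous optimization~\cite{sun}. The one closest in form to ours is due to Reddi et al.~\cite{reddi}, who analyze variance-reduced SGD by adding the squared distance to the last snapshot, with recursively chosen coefficients. We apply this idea with an unsquared distance between prototypes and one fixed coefficient.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}
This section recalls the parts of FedAPA that enter its analysis, in the notation of~\cite{fedapa}.

\subsection{Prototypes and Aggregation}
Client $j\in\{1,\dots,N\}$ has parameters $w_j=(w_j^\theta,w_j^h)$ for an encoder $\mathbf r$ and a classifier. For each class $c\in\mathcal C_j$ it has a nonempty finite dataset $\mathcal D_j^c$. The prototype map is
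\begin{equation}
\label{eq:proto}
\mathcal P(w_1,\dots,w_N):=
\bigg(\frac1{|\mathcal D_j^c|}\sum_{\mathbf h\in\mathcal D_j^c}
\mathbf r_{w_j^\theta}(\mathbf h)\bigg)_{j,\;c\in\mathcal C_j}.
\end{equation}
From such an array $\bP$ the server computes personalized prototypes $\bQ_\tau(\bP)$, using softmax weights of cosine similarities at temperature $\tau$. As in the derivation of $\kg$ in~\cite{fedapa}, $\bP$ lists only the uploaded prototypes. The padding of absent classes is a fixed function of $\bP$, which we regard as part of the aggregation and the loss. All norms are Euclidean, or Frobenius for arrays.

\subsection{Local Training}
Let $\bQ_t:=\bQ_\tau(\bP_t)$. In round $t\ge1$, client $j$ has the objective
\begin{equation}
\label{eq:loss}
\mathcal L_{j,t}(w):=\mathcal L_{\mathrm{ce},j}(w)
+\lambda_t\Phi_j(w;\bQ_{t-1},\bP_{t-1}),
\end{equation}
where $\mathcal L_{\mathrm{ce},j}$ is the cross-entropy loss, $\Phi_j$ is the prototype regularizer, and $\lambda_t\ge0$. Every client takes the steps
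\[
w_{j,t,s+1}=w_{j,t,s}-\eta g_{j,t,s},\qquad 0\le s<S,
\]
and keeps its model, so that $w_{j,t+1,0}=w_{j,t,S}$. The round ends with the upload of $\bP_t:=\mathcal P(w_{1,t,S},\dots,w_{N,t,S})$.

Fix a client $i$. The problem is to bound its average squared gradient norm over the $T$ rounds that start with round $\Tw$, from which point on $\lambda_t$ equals a constant $\lambda$.

\section{The Staleness-Penalized Potential}
\label{sec:potential}

\subsection{Live and Held Prototypes}
Number the steps consecutively by $n=(t-\Tw)S+s$, where $0\le s<S$, and put $x_{j,n}:=w_{j,t,s}$ and $g_{j,n}:=g_{j,t,s}$. Then $x_{j,n+1}=x_{j,n}-\eta g_{j,n}$ for every $n\ge0$. For client $i$ we write simply $x_n$ and $g_n$. Define
\[
\bZ_n:=\mathcal P(x_{1,n},\dots,x_{N,n}),\qquad \bH_n:=\bP_{t-1}.
\]
The \emph{live} prototypes $\bZ_n$ are those that the clients would upload at step $n$, and they appear only in the analysis. The \emph{held} prototypes $\bH_n$ are those in use. All that we need to know about communication is that, for each $n$,
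\begin{equation}
\label{eq:rule}
\bH_{n+1}=\bH_n\quad\text{or}\quad \bH_{n+1}=\bZ_{n+1}.
\end{equation}

\subsection{The Potential}
Let $F(w,\bP):=\mathcal L_{\mathrm{ce},i}(w)+\lambda\Phi_i(w;\bQ_\tau(\bP),\bP)$, so that the objective at step $n$ is $F(\cdot,\bH_n)$. We study
\begin{equation}
\label{eq:V}
V_n:=F(x_n,\bH_n)+\kappa\|\bZ_n-\bH_n\|,
\end{equation}
where $\kappa$ is a Lipschitz constant of $F$ in its second argument. Replacing the held prototypes by the live ones erases the second term of~\eqref{eq:V} and raises the first by at most the amount erased. Hence communication cannot increase the potential.

\section{Convergence Analysis}
\label{sec:conv}

\subsection{Assumptions}
The following are the six assumptions of~\cite{fedapa}, in their original order. They apply to all clients, rounds, steps, and arguments.

\begin{assumption}[Objectives]
\label{a1}
We have $\mathcal L_{j,t}\ge L_{\inf}$, and $\nabla\mathcal L_{j,t}$ is Lipschitz with constant $L_t=L_{\mathrm{ce}}+\lambda_tL_\Phi$. For $t\ge\Tw$, $L_t\le L_{\max}:=L_{\mathrm{ce}}+\lambda L_\Phi$.
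\end{assumption}

\begin{assumption}[Gradient estimates]
\label{a2}
The conditional mean of $g_{j,t,s}$ is $\nabla\mathcal L_{j,t}(w_{j,t,s})$, and
\[
\E\|g_{j,t,s}-\nabla\mathcal L_{j,t}(w_{j,t,s})\|^2\le\sigma^2,\quad
\E\|g_{j,t,s}\|^2\le G^2.
\]
The conditioning may be on the current iterate, as in~\cite{fedapa}, or on the whole past.
\end{assumption}

\begin{assumption}[Encoders]
\label{a3}
For each input $\mathbf h$, the map $w^\theta\mapsto\mathbf r_{w^\theta}(\mathbf h)$ is $L_{w^\theta}$-Lipschitz and takes values in the unit ball.
\end{assumption}

\begin{assumption}[Aggregation]
\label{a4}
The map $\bQ_\tau$ is $L_{\mathrm{agg}}(\tau)$-Lipschitz.
\end{assumption}

\begin{assumption}[Regularizer]
\label{a5}
We have $0\le\Phi_j\le B_\Phi$ and
\begin{multline*}
|\Phi_j(w;\bQ,\bP)-\Phi_j(w;\bQ',\bP')|\\
\le c_\Phi(\tau)\big(\|\bQ-\bQ'\|+\|\bP-\bP'\|\big).
\end{multline*}
\end{assumption}

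\begin{assumption}[Warm-up]
\label{a6}
The sequence $\lambda_t$ is nondecreasing and equals $\lambda$ for $t\ge\Tw$.
\end{assumption}

We also use the same constants as~\cite{fedapa}:
\begin{align*}
\Gamma(\tau)&:=c_\Phi(\tau)\big(1+L_{\mathrm{agg}}(\tau)\big),\\
\kg&:=L_{w^\theta}\big(\textstyle\sum_{j}|\mathcal C_j|\big)^{1/2},\\
\Delta_i&:=\E\,\mathcal L_{i,\Tw}(w_{i,\Tw,0})-L_{\inf},\\
G_{i,t}^2&:=\textstyle\sum_{s=0}^{S-1}\E\|\nabla\mathcal L_{i,t}(w_{i,t,s})\|^2.
\end{align*}

\emph{Initialization convention.} Like the proof of~\cite[Lemma~2]{fedapa}, we take each round under analysis to begin with the prototypes of the current encoders, so that $\bH_0=\bZ_0$. This holds automatically from round~2 on. It is therefore no restriction when $\Tw\ge2$, and the default in~\cite{fedapa} is $\Tw=50$. Section~\ref{sec:init} treats the remaining case.

\subsection{Convergence Results}

\begin{theorem}[Stationarity after warm-up; Theorem~2 of~\cite{fedapa}]
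\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a6}, let $0<\eta\le1/L_{\max}$, $T\ge1$, and $K=TS$. Then every client $i$ satisfies
\begin{equation}
\label{eq:main}
\begin{aligned}
\frac1K\sum_{t=\Tw}^{\Tw+T-1}G_{i,t}^2
&\le\frac{2\Delta_i}{K\eta}+L_{\max}\eta\sigma^2\\
&\quad+2\lambda\,\Gamma(\tau)\,\kg\,G.
\end{aligned}
\end{equation}
In particular, the left side is at most $\varepsilon>0$ if also
\begin{equation}
\label{eq:eps}
\eta\le\frac{\varepsilon}{3L_{\max}\sigma^2},\quad
\lambda\le\frac{\varepsilon}{6\Gamma(\tau)\kg G},\quad
T\ge\frac{6\Delta_i}{\varepsilon\eta S}.
\end{equation}
\end{theorem}

The first two terms of~\eqref{eq:main} are those of SGD on a fixed objective. The third is the cost of staleness. One step moves the live prototypes by at most $\kg\eta G$ in expectation, and the potential charges $\kappa=\lambda\Gamma(\tau)$ per unit of distance.

The one-round bound, from which~\cite{fedapa} derives Theorem~\ref{thm:main}, plays no part in our proof. It follows from the same one-step inequality, including during warm-up.

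\begin{corollary}[One-round bound; Theorem~1 of~\cite{fedapa}]
\label{cor:round}
Under Assumptions~\ref{a1}--\ref{a5}, if $0<\eta\le1/L_t$, then
\begin{align*}
&\E\,\mathcal L_{i,t+1}(w_{i,t+1,0})\\
&\quad\le\E\,\mathcal L_{i,t}(w_{i,t,0})-\tfrac\eta2G_{i,t}^2
+\tfrac{L_t\eta^2}2S\sigma^2\\
&\qquad+\lambda_{t+1}\Gamma(\tau)\kg\eta SG
+|\lambda_{t+1}-\lambda_t|B_\Phi.
\end{align*}
\end{corollary}

Both results are proved in Appendix~\ref{app:proofs}.

\section{Discussions}
\label{sec:disc}

\subsection{Comparison with the Round-Based Proof}
Both proofs use smoothness, the Lipschitz assumptions, and the moment bounds, whose constants all appear in~\eqref{eq:main}. The saving lies in how they are combined. The proof in~\cite{fedapa} passes through three lemmas, a corollary, and an intermediate theorem, and it sums over time three times. Ours compares only consecutive iterates and sums over time once. Table~\ref{tab:compare} accounts for each original step.

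\begin{table}[t]
\centering
\footnotesize
\caption{What becomes of each step of the original proof.}
\label{tab:compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.49\linewidth}>{\raggedright\arraybackslash}p{0.44\linewidth}@{}}
\toprule
\textbf{Step in~\cite{fedapa}} & \textbf{In this paper}\\
\midrule
Lemma 1: one SGD step & Kept, in \eqref{eq:path} and \eqref{eq:step}.\\
Corollary 1: descent over a round & Not needed.\\
Lemma 2: displacement of encoders and prototypes over a round & Replaced by the one-step bound \eqref{eq:move}.\\
Lemma 3: expected loss jump & Replaced by the first line of \eqref{eq:path}.\\
Theorem 1: one-round deviation & Not needed.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Communication Schedule}
The proof uses the schedule only through~\eqref{eq:rule}, and it does so before taking expectations. Suppose that all clients exchange prototypes at arbitrary common times, which may be random and may depend on the gradients observed so far. If Assumptions~\ref{a1} and~\ref{a2} hold for the objectives in use, the same proof bounds $\frac1K\sum_{n<K}\E\|\nabla_wF(x_n,\bH_n)\|^2$ by the right side of~\eqref{eq:main}, for every $K\ge1$.

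\subsection{Error Floor and Initialization}
\label{sec:init}
The last term of~\eqref{eq:main} does not decay with $K$. Appendix~\ref{app:floor} gives an instance of the assumptions in which the left side equals $\lambda\Gamma(\tau)\kg G$ for every $K$. No argument from these assumptions alone can therefore reduce the coefficient $2$ below $1$.

If $\Tw=1$ and $\bP_0$ is arbitrary, then $V_0$ includes a penalty that need not vanish. Our proof then gives Theorem~\ref{thm:main} with $\Delta_i$ replaced by
\[
\E V_0-L_{\inf}=\Delta_i+\lambda\Gamma(\tau)\,\E\|\bZ_0-\bP_0\|.
\]
Appendix~\ref{app:init} shows that the assumptions do not imply the uncorrected bound in this case.

\subsection{Scope of the Assumptions}
Like the analysis in~\cite{fedapa}, ours concerns plain SGD and takes the assumptions as given. Cosine similarity is scale invariant, so it is not Lipschitz near zero. For the contrastive losses of FedAPA, Assumptions~\ref{a4} and~\ref{a5} should thus be read on a set that excludes small prototypes. Our proof allows this, since it applies them only to prototypes produced by the run.

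One may also prefer to count padded prototypes in the norm. Each is an average of uploaded ones, so by convexity its mean squared movement in one step is at most $(L_{w^\theta}\eta G)^2$. The proof then applies with $\sum_j|\mathcal C_j|$ replaced by $N|\bigcup_j\mathcal C_j|$.

\section{Conclusion}
\label{sec:concl}
Adding the staleness of the prototypes to the local loss gives a potential that communication cannot increase. This reduces the FedAPA convergence theorem, with its original constants, to a calculation for one SGD step, and it makes the timing of communication irrelevant to the proof. Removing the error floor would require properties of the regularizer beyond the present assumptions.

\appendices

\section{Convergence Proofs}
\label{app:proofs}
Besides the triangle and Jensen inequalities, we use only the smoothness inequality~\cite[Lemma~1.2.3]{nesterov}: if $\nabla f$ is $L$-Lipschitz, then $f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac L2\|v\|^2$.

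\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Take $\kappa=\lambda\Gamma(\tau)$ in~\eqref{eq:V}. By Assumptions~\ref{a4} and~\ref{a5}, $F(w,\cdot)$ is $\kappa$-Lipschitz. With $L:=L_{\max}$ and $d_n:=\nabla_wF(x_n,\bH_n)$, we have
\begin{equation}
\label{eq:path}
\begin{aligned}
V_{n+1}&\le F(x_{n+1},\bH_n)+\kappa\|\bZ_{n+1}-\bH_n\|\\
&\le V_n-\eta\langle d_n,g_n\rangle+\tfrac{L\eta^2}2\|g_n\|^2\\
&\qquad+\kappa\|\bZ_{n+1}-\bZ_n\|.
\end{aligned}
\end{equation}
The first inequality is an equality if $\bH_{n+1}=\bH_n$, and it is the Lipschitz property of $F$ if $\bH_{n+1}=\bZ_{n+1}$. The second follows from smoothness and the triangle inequality.

Each of the $|\mathcal C_j|$ prototypes of client $j$ is an average of $L_{w^\theta}$-Lipschitz functions of its parameters. Hence
\begin{equation}
\label{eq:move}
\begin{aligned}
\E\|\bZ_{n+1}-\bZ_n\|^2
&\le\textstyle\sum_j|\mathcal C_j|L_{w^\theta}^2\,\E\|\eta g_{j,n}\|^2\\
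&\le(\kg\eta G)^2.
\end{aligned}
\end{equation}
Assumption~\ref{a2} gives $\E\langle d_n,g_n\rangle=\E\|d_n\|^2$ and $\E\|g_n\|^2\le\E\|d_n\|^2+\sigma^2$. Take expectations in~\eqref{eq:path}, and use~\eqref{eq:move}, Jensen's inequality, and $L\eta\le1$:
\begin{equation}
\label{eq:step}
\E V_{n+1}\le\E V_n-\tfrac\eta2\E\|d_n\|^2
+\tfrac{L\eta^2}2\sigma^2+\kappa\kg\eta G.
\end{equation}
(We may assume $\Delta_i<\infty$. Then every $V_n$ is integrable, by~\eqref{eq:path} and $V_n\ge L_{\inf}$.)

Sum~\eqref{eq:step} over $0\le n<K$, use $\E V_0=L_{\inf}+\Delta_i$ and $V_K\ge L_{\inf}$, and divide by $K\eta/2$. This gives~\eqref{eq:main}. Under~\eqref{eq:eps}, each of its three terms is at most $\varepsilon/3$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:round}}
\begin{proof}
Count steps from the start of round $t$, use the weight $\lambda_t$ in $F$, and keep $\bH_n=\bP_{t-1}$ for $0\le n\le S$. The first line of~\eqref{eq:path} is now an equality, so~\eqref{eq:step} holds with $L=L_t$ and any $\kappa\ge0$. Choose $\kappa=\lambda_{t+1}\Gamma(\tau)$. Changing first the weight and then the prototypes in~\eqref{eq:loss}, we get from Assumptions~\ref{a4} and~\ref{a5} that
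\begin{align*}
\mathcal L_{i,t+1}(x_S)
&\le\mathcal L_{i,t}(x_S)+|\lambda_{t+1}-\lambda_t|B_\Phi\\
&\qquad+\kappa\|\bP_t-\bP_{t-1}\|\\
&=V_S+|\lambda_{t+1}-\lambda_t|B_\Phi.
\end{align*}
Since $V_0=\mathcal L_{i,t}(w_{i,t,0})$, summing~\eqref{eq:step} over $0\le n<S$ proves the claim.
\end{proof}

\section{Two Examples}
These examples test the assumptions, and they do not use the contrastive loss of FedAPA. Take one client, one class, $w\in\mathbb R$, $S=1$, exact gradients, and $\lambda_t\equiv\lambda>0$. Then $\mathcal L_{\mathrm{ce}}\equiv0$ and $\bQ_\tau$ is the identity. With $\Pi$ the projection onto the unit disc, let
\[
\Phi(w;\mathbf q,\mathbf p):=1+\tfrac12\big\langle(\sin w,-\cos w),\,\Pi\mathbf q+\Pi\mathbf p\big\rangle.
\]
For either encoder below, the assumptions hold with $L_{\inf}=\sigma=0$, $L_{\max}=G=\lambda$, $B_\Phi=2$, $c_\Phi=\frac12$, and $L_{\mathrm{agg}}=\Gamma=1$.

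\subsection{The Error Floor}
\label{app:floor}
Let $\mathbf r_w=(\cos w,\sin w)$, so that $\kg=1$, and let $\Tw=2$. A round $t\ge2$ that starts at $v$ has the objective $\lambda(1+\sin(w-v))$, whose derivative at $w=v$ is $\lambda$. The left side of~\eqref{eq:main} is therefore $\lambda^2=\lambda\Gamma\kg G$ for all $K$ and $\eta$. The first two terms on the right tend to zero as $K\to\infty$.

\subsection{Arbitrary Initial Prototypes}
\label{app:init}
Let $\mathbf r_w\equiv(1,0)$, for which $L_{w^\theta}=\kg=\frac18$ is admissible. Take $\Tw=1$, start at $w=0$, and set $\bP_0=(0,1)$. The first objective is $\lambda(1-\cos w)$, so $\Delta_i=0$ and the iterate stays at $0$. The second objective is $\lambda(1+\sin w)$. For $T=2$, the left side of~\eqref{eq:main} is $\lambda^2/2$, while the right side is $\lambda^2/4$.

\end{document}
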